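\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\law}{\stackrel{law}{\longrightarrow}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Spectral grouping of random matrices with asymptotically isotropic Gaussian noise: a proof by the law of inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symmetries of a measured tensor appear as repeated eigenvalues, which noise splits into clusters. Gasbarra, Pajevic and Basser described these clusters for real symmetric matrices of fixed size whose rescaled error converges in law to an isotropic Gaussian matrix. In the limit the cluster barycenters are jointly Gaussian, and the deviations from them are independent centered spectra of Gaussian Orthogonal Ensembles (GOE). We give a short proof of this theorem in every dimension and for all multiplicities, assuming only convergence in law. A diagonal rescaling and Sylvester's law of inertia give the limit of the joint distribution function of the eigenvalues directly, with no spherical integral, eigenvector or perturbation estimate. In an appendix we also recover the accompanying limit law of the eigenvectors, taken with random signs, and the leading asymptotics of the orthogonal Harish-Chandra--Itzykson--Zuber integral when one argument has distinct entries.
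\end{abstract}

\section{INTRODUCTION}

Many physical quantities are measured as symmetric matrices and interpreted through their eigenvalues. Diffusion tensor imaging (DTI), for instance, estimates a $3\times3$ matrix in each voxel, and the multiplicities of its eigenvalues tell whether diffusion there is spherical, axially symmetric or fully anisotropic. An estimate almost never has a repeated eigenvalue, even when the true tensor does. To test for a symmetry one therefore has to know how a multiple eigenvalue splits under small noise.

\subsection{THE SPECTRAL GROUPING PROBLEM}

For asymptotically isotropic Gaussian noise the answer is the spectral grouping theorem of Gasbarra, Pajevic and Basser \cite[Theorem 6]{GPB}. It is the main result of their paper and the basis of their sphericity tests. They obtain it from the joint density of eigenvalues and eigenvectors, by a Laplace approximation on the orthogonal group.

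Our proof starts from the fact that a distribution function records only on which side of a threshold each eigenvalue lies. Once the threshold is subtracted from the matrix, this is a question about signs. The signs of the ordered eigenvalues do not change when a row and the corresponding column are multiplied by the same positive number. We can therefore shrink the rows and columns of all the other clusters, after which the matrix converges entry by entry to a block diagonal one.

The rest of this section fixes the noise model, and section \ref{sec:facts} lists the three textbook facts about eigenvalues that we use. Section \ref{sec:main} contains the theorem, its complete proof, and a comparison with earlier proofs. Section \ref{sec:companions} states the two results that are proved together with it in \cite{GPB}. They are derived in Appendix \ref{sec:appendix} and play no part in the main proof.

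\subsection{ISOTROPIC GAUSSIAN MATRICES}

A random real symmetric $m\times m$ matrix $X$ is \emph{isotropic Gaussian} with parameter $\lambda>-2/m$ if it has density
\begin{equation}\label{eq:iso}
 p(X)\propto\exp\Bigl(-\tr(X^2)-\frac\lambda2(\tr X)^2\Bigr).
\end{equation}
This is the zero-mean law with precision $A(1,\lambda)$ in the notation of \cite{GPB}. It is invariant under $X\mapsto O^\top XO$ for every $O$ in the orthogonal group $\mathcal O(m)$. For $\lambda=0$ it is the Gaussian Orthogonal Ensemble (GOE). The family goes back to \cite{mallows}, and its relation to the GOE was pointed out in \cite{SMT}.

\section{SPECTRAL PRELIMINARIES}\label{sec:facts}

We write $\gamma(A)=(\gamma_1(A),\gamma_2(A),\dots)$ for the eigenvalues of a real symmetric matrix $A$ in non-increasing order. Signs take values in $\{1,0,-1\}$.

\begin{enumerate}
\item[(a)] \emph{Continuity} \cite{HJ}. The map $A\mapsto\gamma(A)$ is continuous.
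\item[(b)] \emph{Sylvester's law of inertia} \cite[Theorem 4.5.8]{HJ}. If $T$ is invertible, then $A$ and $T^\top AT$ have the same numbers of positive, zero and negative eigenvalues. Equivalently, $\gamma_j(A)$ and $\gamma_j(T^\top AT)$ have the same sign for every $j$.
\item[(c)] \emph{The GOE eigenvalue density} \cite[Theorem 2.5.2, rescaled]{AGZ}. The ordered eigenvalues of an $r\times r$ GOE matrix have density $Z_rV(g)e^{-|g|^2}$ on $\{g_1>\dots>g_r\}$, where
\[
 V(g)=\prod_{j<h}(g_j-g_h),\qquad Z_r=2^{r(r-1)/4}\prod_{l=1}^r\Gamma(l/2)^{-1}.
\]
\end{enumerate}
In the main proof, (c) serves only to write out the density of a limit that has already been identified.

Throughout, $\bar D=\bar O\bar G\bar O^\top$ is a deterministic symmetric matrix, with $\bar O\in\mathcal O(m)$, $\bar G=\diag(\bar\gamma)$ and $\bar\gamma=\gamma(\bar D)$. It has $k$ distinct eigenvalues. The $i$-th largest has multiplicity $m_i$ and occupies the positions
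\[
 C_i=\{\ell_{i-1}+1,\dots,\ell_i\},\qquad \ell_0=0,\quad \ell_i=m_1+\dots+m_i .
\]
We denote by $A_{[i]}$ the diagonal block of $A$ with rows and columns in $C_i$.

\section{SMALL NOISE ASYMPTOTICS}\label{sec:main}

\subsection{Spectral grouping}

\begin{theorem}[{\cite[Theorem 6]{GPB}}]\label{thm:main}
Let $D^{(n)}$ be random real symmetric $m\times m$ matrices such that, for a deterministic sequence $a^{(n)}\to\infty$,
\begin{equation}\label{eq:hyp}
 X^{(n)}:=\sqrt{a^{(n)}}\,\bigl(D^{(n)}-\bar D\bigr)\law X,
\end{equation}
where $X$ has density \eqref{eq:iso} with $\lambda>-2/m$. Define the eigenvalue fluctuations, their cluster barycenters, and the vectors of deviations by
\[
 \xi^{(n)}_j=\sqrt{a^{(n)}}\,\bigl(\gamma_j(D^{(n)})-\bar\gamma_j\bigr),\qquad
 \widetilde\xi^{(n)}_i=\frac1{m_i}\sum_{j\in C_i}\xi^{(n)}_j,\qquad
 \zeta^{(n,i)}=\bigl(\xi^{(n)}_j-\widetilde\xi^{(n)}_i\bigr)_{j\in C_i}.
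\]
Then the $k+1$ vectors $\widetilde\xi^{(n)},\zeta^{(n,1)},\dots,\zeta^{(n,k)}$ converge jointly in law, and their limits are independent. Moreover:
\begin{enumerate}
\item The limit of $\widetilde\xi^{(n)}$ is distributed as the vector $\widetilde X$ with entries $\widetilde X_i=\tr(X_{[i]})/m_i$. It is centered Gaussian, with density and covariance
\begin{gather}
 q(x)=\sqrt{1+\lambda m/2}\;\prod_{i=1}^k\sqrt{\frac{m_i}\pi}\;
 \exp\biggl(-\sum_{i=1}^km_ix_i^2-\frac\lambda2\Bigl(\sum_{i=1}^km_ix_i\Bigr)^2\biggr),\label{eq:center}\\
 E\bigl(\widetilde X_i\widetilde X_{l}\bigr)=\frac12\Bigl(\frac{\delta_{il}}{m_i}-\frac\lambda{2+\lambda m}\Bigr).\label{eq:cov}
\end{gather}
\item Let $g$ be the ordered spectrum of a GOE matrix of size $r=m_i$, and let $\widetilde g$ be its barycenter. The limit of $\zeta^{(n,i)}$ is distributed as $(g_1-\widetilde g,\dots,g_r-\widetilde g)$. This vector is independent of $\widetilde g\sim\mathcal N(0,1/(2r))$. Its law is that of $g$ conditioned on $\widetilde g=0$, with degenerate density
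\begin{equation}\label{eq:spread}
 q_r(\zeta)=Z_r\sqrt{\pi r}\;V(\zeta)\,e^{-|\zeta|^2}\,\delta_0(\zeta_1+\dots+\zeta_r),\qquad \zeta_1>\dots>\zeta_r .
\end{equation}
\item The rescaled gaps $\sqrt{a^{(n)}}\bigl(\gamma_j(D^{(n)})-\gamma_h(D^{(n)})\bigr)$, for $j<h$ in $C_i$, converge jointly in law to the corresponding gaps of $g$. They are asymptotically independent of the barycenters and of the other clusters.
\end{enumerate}
\end{theorem}

The first step of the proof holds for any limit $X$.

\begin{lemma}\label{lem:blocks}
Suppose that $\bar D=\bar G$ and that \eqref{eq:hyp} holds with an arbitrary random symmetric matrix $X$. Then
\[
 \xi^{(n)}\law\xi:=\bigl(\gamma(X_{[1]}),\dots,\gamma(X_{[k]})\bigr).
\]
\end{lemma}

\begin{proof}
Fix $t\in\R^m$ with $P(\xi_j=t_j)=0$ for all $j$. Given $j\in C_i$, put $d_h=\sqrt{a^{(n)}}(\bar\gamma_h-\bar\gamma_j)$ for $1\le h\le m$, and
\[
 M^{(n)}_j=T\bigl[\diag(d)+X^{(n)}-t_j\Id\bigr]T,\qquad T=\diag\bigl((1+|d_h|)^{-1/2}\bigr).
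\]
The matrix in brackets is $\sqrt{a^{(n)}}(D^{(n)}-\bar\gamma_j\Id)-t_j\Id$. So, by the law of inertia, $\gamma_j(M^{(n)}_j)$ has the sign of $\xi^{(n)}_j-t_j$.

Now $d_h\to+\infty$ for $h\le\ell_{i-1}$, $d_h=0$ for $h\in C_i$, and $d_h\to-\infty$ for $h>\ell_i$. Hence $T$ tends to the coordinate projection onto $C_i$, and $d_h/(1+|d_h|)$ tends to $1$, $0$ and $-1$ in the three cases. It follows that, jointly in $j$,
\[
 M^{(n)}_j\law M_j=\begin{pmatrix}\Id_{\ell_{i-1}}&0&0\\0&X_{[i]}-t_j\Id_{m_i}&0\\0&0&-\Id_{m-\ell_i}\end{pmatrix}.
\]
The eigenvalues of $M_j$ are $1,\dots,1,\ (\xi_h-t_j)_{h\in C_i},\ -1,\dots,-1$. The signs in this list are already non-increasing, so $\gamma_j(M_j)$ has the sign of $\xi_j-t_j$, and is almost surely nonzero. By continuity of the eigenvalues,
\begin{align*}
 P\bigl(\xi^{(n)}_j\le t_j\ \forall j\bigr)&=P\bigl(\gamma_j(M^{(n)}_j)\le0\ \forall j\bigr)\\
 &\longrightarrow P\bigl(\gamma_j(M_j)\le0\ \forall j\bigr)=P\bigl(\xi_j\le t_j\ \forall j\bigr).
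\end{align*}
Only countably many values of each $t_j$ were excluded, so this is convergence in law.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Conjugation by $\bar O$ changes neither the eigenvalues nor the law of $X$, so we may assume $\bar D=\bar G$. Write
\begin{equation}\label{eq:split}
 X=\bigoplus_{i=1}^k\bigl(\widetilde X_i\,\Id_{m_i}+Y_i\bigr)+W,
\end{equation}
where $\tr Y_i=0$ and $W$ has zero diagonal blocks. By Lemma \ref{lem:blocks},
\[
 \bigl(\widetilde\xi^{(n)},\zeta^{(n,1)},\dots,\zeta^{(n,k)}\bigr)\law\bigl(\widetilde X,\gamma(Y_1),\dots,\gamma(Y_k)\bigr).
\]
In the linear coordinates \eqref{eq:split}, the density \eqref{eq:iso} is proportional to
\begin{equation}\label{eq:product}
 q(\widetilde X)\;e^{-\tr(Y_1^2)}\cdots e^{-\tr(Y_k^2)}\;e^{-\tr(W^2)} .
\end{equation}
Thus $\widetilde X,Y_1,\dots,Y_k,W$ are independent, and the law of $Y_i$ depends only on $m_i$. A GOE matrix of size $r$ is the case $m=r$, $k=1$, $\lambda=0$ of \eqref{eq:product}. Hence $Y_i$ is distributed as the traceless part of such a matrix, and that part is independent of $\widetilde g\sim\mathcal N(0,1/(2r))$. This independence also identifies the law of $\gamma(Y_i)$ with that of $g$ given $\widetilde g=0$. Part 3 follows because the rescaled gaps are differences of coordinates of $\zeta^{(n,i)}$.

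It remains to check the formulas. With $u_i=\sqrt{m_i}\,x_i$ and $v_i=\sqrt{m_i}$, the exponent in \eqref{eq:center} is $-u^\top(\Id+\frac\lambda2vv^\top)u$. Since $|v|^2=m$, this matrix has determinant $1+\lambda m/2$ and inverse $\Id-\frac\lambda{2+\lambda m}vv^\top$, which gives \eqref{eq:center} and \eqref{eq:cov}. Finally, in fact (c) substitute $g_j=\zeta_j+x$ with $\sum_j\zeta_j=0$. Then
\[
 V(g)=V(\zeta),\qquad |g|^2=|\zeta|^2+rx^2,\qquad dg=r\,dx\,d\zeta_1\cdots d\zeta_{r-1},
\]
and $r\int e^{-rx^2}dx=\sqrt{\pi r}$ gives \eqref{eq:spread}.
\end{proof}

\begin{remark}\label{rem:history}
The proof in \cite{GPB} rests on pointwise convergence of densities and is written out for exactly Gaussian $D^{(n)}$. Under \eqref{eq:hyp} the matrices need not have a density and may have tied eigenvalues. The proof above covers these cases.

The statement of Lemma \ref{lem:blocks} is known. It is the probabilistic form of first-order perturbation theory at a multiple eigenvalue. Anderson \cite{anderson} obtained it for sample covariance matrices by following eigenvalues and eigenvectors together. Eaton and Tyler \cite{ET} proved it for general random symmetric matrices from an eigenvalue inequality of Wielandt. Carlsson \cite[section 2]{carlsson} gives a short deterministic argument: he diagonalizes the blocks, removes the remaining first-order terms by a similarity close to the identity, and applies Ger\v{s}gorin's theorem. The last two routes first show that deleting the off-diagonal blocks moves the eigenvalues by a second-order amount, and the limit law is then a consequence of that estimate.

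Both of our devices also have precedents. Mathias \cite{mathias} and Li and Li \cite{LL} prove second-order estimates of this kind by applying the law of inertia to a Schur complement. Rescaling rows and columns before passing to the limit in a characteristic determinant is the method of Hsu \cite{hsu} and of Lidskii (see \cite{MBO}). There the degree of the polynomial drops in the limit, and the surviving roots must be matched with the ordered eigenvalues.

The simplification offered here is to apply the law of inertia to the diagonal rescaling itself, a combination we have not met elsewhere. Inertia keeps track of the index $j$, so no roots have to be matched. The limit is taken in the matrix entries, so no Schur complement, eigenvector or error estimate is needed. Even the tightness of $\xi^{(n)}$ comes out as a conclusion.
\end{remark}

\subsection{The three-dimensional case}

The limit laws used for testing symmetries in DTI \cite[sections 4 and 5]{GPB} include the following.

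\begin{corollary}
Let $m=3$ in Theorem \ref{thm:main}.
\begin{enumerate}
\item If $\bar D$ has distinct eigenvalues, then $\xi^{(n)}\law(X_{11},X_{22},X_{33})$.
\item If $\bar\gamma_j=\bar\gamma_{j+1}$ has multiplicity two, then $(\xi_j^{(n)}-\xi_{j+1}^{(n)})^2\law\chi^2_2$.
\item If $\bar D$ is a multiple of $\Id$, then $\widetilde\xi^{(n)}_1$ and $2|\zeta^{(n,1)}|^2$ are asymptotically independent, with limits $\mathcal N(0,1/(6+9\lambda))$ and $\chi^2_5$.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq:product}, $2|\gamma(Y_i)|^2=2\tr(Y_i^2)$ is $\chi^2$ with $m_i(m_i+1)/2-1$ degrees of freedom. For $m_i=2$ it equals the squared gap. The rest is part 1 of the theorem and the independence of the limits.
\end{proof}

\section{EIGENVECTORS AND THE SPHERICAL INTEGRAL}\label{sec:companions}

The Laplace approximation in \cite{GPB} yields two further results. We include them to show that they remain within reach once it is removed; our claim of simplicity concerns Theorem \ref{thm:main}. Put
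\[
 \mathcal P=\{(j,h):\bar\gamma_j>\bar\gamma_h\},\qquad
 p=\#\mathcal P=\frac12\Bigl(m^2-\sum_{i=1}^km_i^2\Bigr),\qquad
 \bar\Delta_{jh}=\bar\gamma_j-\bar\gamma_h .
\]

\subsection{Eigenvector asymptotics}

Let $O^{(n)}$ be a measurably chosen orthogonal matrix of eigenvectors of $D^{(n)}$, in the order of the eigenvalues, with its columns multiplied by independent fair signs. Set $R^{(n)}=\bar O^\top O^{(n)}$.

Let $\mathcal K=\mathcal O(m_1)\times\dots\times\mathcal O(m_k)$ be the group of orthogonal matrices commuting with $\bar G$, and let $S$ range over the skew-symmetric matrices with zero diagonal blocks. By the inverse function theorem and compactness, $(U,S)\mapsto Ue^S$ maps $\mathcal K\times\{\|S\|<\delta\}$ diffeomorphically onto a neighborhood of $\mathcal K$ in $\mathcal O(m)$, for some $\delta>0$. When $R^{(n)}$ lies in this neighborhood we write $R^{(n)}=U^{(n)}\exp(S^{(n)})$. Otherwise we put $(U^{(n)},S^{(n)})=(\Id,0)$.

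\begin{theorem}[{compare \cite[Theorem 10]{GPB}}]\label{thm:vectors}
Under the hypotheses of Theorem \ref{thm:main}, and with random signs as above, $R^{(n)}=U^{(n)}\exp(S^{(n)})$ with probability tending to one, and
\[
 \bigl(\xi^{(n)},U^{(n)},\sqrt{a^{(n)}}\,S^{(n)}\bigr)\law(\xi,U,\Theta).
\]
Here $\xi$, $U$ and the entries $\Theta_{jh}$, $(j,h)\in\mathcal P$, are mutually independent, $U$ is Haar distributed on $\mathcal K$, and $\Theta_{jh}\sim\mathcal N\bigl(0,1/(4\bar\Delta_{jh}^2)\bigr)$.
\end{theorem}

\begin{remark}
In \cite{GPB} the signs are fixed by making the first nonzero entry of each column of $O^{(n)}$ positive. This replaces $(U^{(n)},S^{(n)})$ by $(U^{(n)}\sigma,\sigma S^{(n)}\sigma)$ for a diagonal sign matrix $\sigma$. Suppose that no eigenspace of $\bar D$ is orthogonal to the first coordinate axis. Then the first row of $\bar OU$ almost surely has no zero entry, so in the limit $\sigma$ is an almost surely continuous function of $U$. The theorem then holds with $U$ conditioned on that row being positive, as stated in \cite{GPB}.

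With that convention some restriction is necessary. If $m=k=2$ and $\bar O=\Id$, the first row of $O^{(n)}$ is $\pm(\cos S^{(n)}_{12},\sin S^{(n)}_{12})$. The convention forces $S^{(n)}_{12}\ge0$, which excludes the stated Gaussian limit.
\end{remark}

\subsection{Asymptotics of the HCIZ integral}

Let $H_m$ be the Haar probability measure on $\mathcal O(m)$. The Harish-Chandra--Itzykson--Zuber (HCIZ) integral is
\[
 \mathcal I_m(y,\bar\gamma)=\int_{\mathcal O(m)}\exp\Bigl(\sum_{j,h}\bar\gamma_j\,y_hR_{jh}^2\Bigr)H_m(dR).
\]

\begin{theorem}[{\cite[Theorem 11]{GPB}}]\label{thm:hciz}
Let $y_1>\dots>y_m$ and $\Delta_{jh}=y_j-y_h$. Then
\[
 \lim_{\tau\to\infty}\tau^{p/2}e^{-\tau y\cdot\bar\gamma}\,\mathcal I_m(\tau y,\bar\gamma)
 =\kappa\prod_{(j,h)\in\mathcal P}\bigl(\Delta_{jh}\bar\Delta_{jh}\bigr)^{-1/2},
 \qquad
 \kappa=\frac{\prod_{l=1}^m\Gamma(l/2)}{\prod_{i=1}^k\prod_{l=1}^{m_i}\Gamma(l/2)} .
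\]
\end{theorem}

\begin{remark}
Asymptotics of this type go back to \cite{GAanderson,CP}, where they are used to obtain limit laws for eigenvalues. We argue in the opposite direction and deduce Theorem \ref{thm:hciz} from the limit laws by a change of measure. Our proof of Theorem \ref{thm:vectors} follows the method of \cite{anderson}, passing to the limit in the eigenvector equation.
\end{remark}

\section{CONCLUSION}

The spectral grouping theorem comes down to two facts. Whatever the limiting noise, each cluster is asymptotically the spectrum of one diagonal block, as a single diagonal congruence shows. For isotropic Gaussian noise, the parameter $\lambda$ acts only on the traces of these blocks. The barycenters therefore carry all the dependence between clusters, and what remains within each cluster is a centered GOE spectrum.

\appendix
\section{APPENDIX}\label{sec:appendix}

As before we may take $\bar O=\Id$. We write $a=a^{(n)}$.

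\subsection{Proof of Theorem \ref{thm:vectors}}

The eigenvector equation reads
\begin{equation}\label{eq:eig}
 \sqrt a\,\bigl(R^{(n)}\bar G-\bar GR^{(n)}\bigr)=X^{(n)}R^{(n)}-R^{(n)}\diag(\xi^{(n)}).
\end{equation}
By Lemma \ref{lem:blocks} the triples $(X^{(n)},\xi^{(n)},R^{(n)})$ are tight. It suffices to prove the theorem along any subsequence on which they converge in law, say to $(X,\xi,U)$. By Skorokhod's representation we may assume that they converge almost surely.

The right side of \eqref{eq:eig} is then bounded, so $U$ commutes with $\bar G$ and lies in $\mathcal K$. Hence the factorization of $R^{(n)}$ eventually holds, with $U^{(n)}\to U$ and $S^{(n)}\to0$. Multiply \eqref{eq:eig} on the left by the transpose of $U^{(n)}$, which commutes with $\bar G$. This gives
\[
 \sqrt a\,(\bar\gamma_h-\bar\gamma_j)\bigl(\exp S^{(n)}\bigr)_{jh}\longrightarrow\bigl(U^\top XU-\diag(\xi)\bigr)_{jh}\qquad\text{for all }j,h.
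\]
On the diagonal blocks the left side vanishes, so $U$ diagonalizes each $X_{[i]}$, with ordered eigenvalues $(\xi_j)_{j\in C_i}$. Outside these blocks $\exp S$ equals $S+O(\|S\|^2)$. Since $S^{(n)}\to0$, the sequence $\sqrt a\,S^{(n)}$ is therefore bounded and, with $W$ as in \eqref{eq:split},
\[
 \sqrt a\,S^{(n)}_{jh}\longrightarrow\Theta_{jh}:=-(U^\top WU)_{jh}/\bar\Delta_{jh},\qquad(j,h)\in\mathcal P .
\]

It remains to find the law of $(\xi,U,\Theta)$. Each $X_{[i]}$ almost surely has simple spectrum. So exactly $2^m$ elements of $\mathcal K$ diagonalize the blocks in decreasing order, and they differ by column signs. The law of $(X,U)$ inherits the invariance under changes of these signs. Thus, given $X$, the matrix $U$ is uniform among the $2^m$ elements. This rule involves only the diagonal blocks, so $(U,\xi)$ is independent of $W$ by \eqref{eq:product}.

For fixed $B\in\mathcal K$, the matrix $BXB^\top$ has the law of $X$, so $(BU,\xi)$ has the law of $(U,\xi)$. Hence $U$ is Haar distributed and independent of $\xi$. Finally, the law of $W$ is invariant under conjugation by $\mathcal K$, so $U^\top WU$ is a copy of $W$ independent of $(U,\xi)$. By \eqref{eq:product}, its entries indexed by $\mathcal P$ are independent $\mathcal N(0,1/4)$ variables. \qed

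\subsection{Proof of Theorem \ref{thm:hciz}}

For $c\in\R^m$ and $R\in\mathcal O(m)$ put
\[
 \Phi_c(R)=c\cdot\bar\gamma-\tr\bigl(\bar GR\diag(c)R^\top\bigr)=\sum_{j\ne h}\bar\gamma_j(c_j-c_h)R_{jh}^2 .
\]
We need the asymptotics of $F(\tau)=\int e^{-\tau\Phi_y}dH_m$. The function $\Phi_c$ is linear in $c$. It is nonnegative for non-increasing $c$ by the rearrangement inequality, because the doubly stochastic matrix $(R_{jh}^2)$ is an average of permutation matrices. The first expression shows that $\Phi_c(UR)=\Phi_c(R)$ for $U\in\mathcal K$, and the second then gives
\begin{equation}\label{eq:phi}
 \Phi_c(Ue^S)=\sum_{(j,h)\in\mathcal P}\bar\Delta_{jh}(c_j-c_h)S_{jh}^2+O\bigl(|c|\,\|S\|^3\bigr).
\end{equation}

Take $D^{(n)}=\bar G+X/\sqrt a$, where $X$ is a GOE matrix and $a\to\infty$ along an arbitrary sequence. Write $g=\gamma(D^{(n)})$ and $R=R^{(n)}$. By orthogonal invariance, the randomly signed eigenvector matrix of $X/\sqrt a$ is Haar distributed and independent of its eigenvalues. The law of $D^{(n)}$ has density $D\mapsto\exp(2a\tr(\bar GD)-a|\bar\gamma|^2)$ with respect to that of $X/\sqrt a$. So, by fact (c), the pair $(g,R)$ has law
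\begin{equation}\label{eq:joint}
 Z_m\,a^{m(m+1)/4}\,V(g)\,e^{-a|g-\bar\gamma|^2}\,e^{-2a\Phi_g(R)}\,dg\,H_m(dR),\qquad g_1>\dots>g_m .
\end{equation}
This is the case $\lambda=0$ of the exact density in \cite[Theorem 4]{GPB}, with random signs.

The assertion of the theorem is unchanged when $y$ is multiplied by a positive constant, so we may assume that $y-\bar\gamma$ is strictly decreasing. Choose a continuous, compactly supported $f\ge0$ with $Ef(\xi)>0$. We evaluate
\[
 L_n=E\bigl[f(\xi^{(n)})\exp\bigl(-2a\,\Phi_{y-g}(R)\bigr)\bigr]
\]
in two ways. For large $n$, the vector $y-g$ is decreasing whenever $f(\xi^{(n)})\ne0$, so the integrand is at most $\max f$. Theorem \ref{thm:vectors} and \eqref{eq:phi} give
\[
 L_n\longrightarrow Ef(\xi)\prod_{\mathcal P}E\exp\bigl(-2\bar\Delta_{jh}(\Delta_{jh}-\bar\Delta_{jh})\Theta_{jh}^2\bigr)
 =Ef(\xi)\prod_{\mathcal P}\bigl(\bar\Delta_{jh}/\Delta_{jh}\bigr)^{1/2}.
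\]
On the other hand $\Phi_g+\Phi_{y-g}=\Phi_y$, so under \eqref{eq:joint} the integral factorizes:
\begin{align*}
 L_n&=F(2a)\,Z_m\,a^{m(m+1)/4}\int_{g_1>\dots>g_m}f\bigl(\sqrt a(g-\bar\gamma)\bigr)V(g)\,e^{-a|g-\bar\gamma|^2}dg\\
 &\sim F(2a)\,a^{p/2}\,\frac{Z_m}{\prod_iZ_{m_i}}\;Ef(\xi)\prod_{\mathcal P}\bar\Delta_{jh}.
\end{align*}
For the last step substitute $g=\bar\gamma+z/\sqrt a$. The factors of $V(g)$ indexed by $\mathcal P$ tend to $\bar\Delta_{jh}$ uniformly on the support of $f$. The remaining factors, together with $e^{-|z|^2}$, are proportional to the density of $\xi$, which here consists of $k$ independent GOE spectra. Since $Z_m/\prod_iZ_{m_i}=2^{p/2}/\kappa$, comparing the two evaluations proves the theorem with $\tau=2a$. \qed

\begin{thebibliography}{99}

\bibitem{GAanderson} Anderson G.A. (1965). An asymptotic expansion for the distribution of the latent roots of the estimated covariance matrix. Ann. Math. Statist. 36, 1153--1173.

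\bibitem{AGZ} Anderson G.W., Guionnet A., Zeitouni O. (2010). An Introduction to Random Matrices. Cambridge University Press.

\bibitem{anderson} Anderson T.W. (1963). Asymptotic theory for principal component analysis. Ann. Math. Statist. 34, 122--148.

\bibitem{carlsson} Carlsson M. (2018). Perturbation theory for the spectral decomposition of Hermitian matrices. arXiv:1809.09480.

\bibitem{CP} Chattopadhyay A.K., Pillai K.C.S. (1973). Asymptotic expansions for the distributions of characteristic roots when the parameter matrix has several multiple roots. Multivariate Analysis III, 117--127. Academic Press.

\bibitem{ET} Eaton M.L., Tyler D.E. (1991). On Wielandt's inequality and its application to the asymptotic distribution of the eigenvalues of a random symmetric matrix. Ann. Statist. 19, 260--271.

\bibitem{GPB} Gasbarra D., Pajevic S., Basser P.J. (2017). Eigenvalues of random matrices with isotropic Gaussian noise and the design of Diffusion Tensor Imaging experiments. arXiv:1707.06953. Theorem numbers refer to this version.

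\bibitem{HJ} Horn R.A., Johnson C.R. (2013). Matrix Analysis, 2nd edition. Cambridge University Press.

\bibitem{hsu} Hsu P.L. (1941). On the limiting distribution of roots of a determinantal equation. J. London Math. Soc. 16, 183--194.

\bibitem{LL} Li C.-K., Li R.-C. (2005). A note on eigenvalues of perturbed Hermitian matrices. Linear Algebra Appl. 395, 183--190. Revised as arXiv:2508.08203.

\bibitem{mallows} Mallows C.L. (1961). Latent vectors of random symmetric matrices. Biometrika 48, 133--149.

\bibitem{mathias} Mathias R. (1998). Quadratic residual bounds for the Hermitian eigenvalue problem. SIAM J. Matrix Anal. Appl. 19, 541--550.

\bibitem{MBO} Moro J., Burke J.V., Overton M.L. (1997). On the Lidskii--Vishik--Lyusternik perturbation theory for eigenvalues of matrices with arbitrary Jordan structure. SIAM J. Matrix Anal. Appl. 18, 793--817.

\bibitem{SMT} Schwartzman A., Mascarenhas W.F., Taylor J.E. (2008). Inference for eigenvalues and eigenvectors of Gaussian symmetric matrices. Ann. Statist. 36, 2886--2919.

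\end{thebibliography}
\end{document}
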